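\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{setspace}
\usepackage[round,sort]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\onehalfspacing

\title{Quantile estimation and fixed-width stopping for Markov chain Monte Carlo without mixing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Posterior medians and credible intervals are usually computed as sample quantiles of a Markov chain Monte Carlo (MCMC) run. The limit theorems used to assess their accuracy assume a rate of convergence for the chain, which is rarely known. We show that no rate is needed to reduce a sample quantile to an ergodic average. Consider the points at which the target distribution function has a positive derivative. For every Harris ergodic chain, a Bahadur representation holds in probability at almost every such point, on every scale between $1/n$ and $1$. For Feller chains with a continuous target density, a simple condition shows that a prescribed point is covered. At the points covered, a sample quantile is asymptotically Normal, possibly with zero variance, as soon as it is $\sqrt n$-consistent. If the sampler is also reversible, or is a deterministic scan Gibbs sampler, then $\sqrt n$-consistency is equivalent to a functional central limit theorem. In that case it alone ensures asymptotic validity of the relative standard deviation stopping rule of Flegal and Gong, with the usual batch means and kernel density estimators. Examples show that exceptional points exist and that the functional limit theorem needs some restriction on the sampler.
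\end{abstract}

\section{Introduction} \label{sec:intro}

Much of what is reported from a Markov chain Monte Carlo (MCMC) simulation is a sample quantile. An analyst who reports a posterior median or a credible interval needs to know its Monte Carlo error, and needs to decide when that error is small enough to stop. \citet{fleg:gong:2013} proposed stopping once a confidence interval is short relative to a posterior standard deviation, and applied this rule to both expectations and quantiles.

Their validity theorem, like that of \citet{glyn:whit:1992}, assumes a functional central limit theorem (FCLT) and strongly consistent variance estimators. For quantiles, they expected an FCLT under conditions similar to those for the ordinary central limit theorem (CLT), but left it unproved. Behind this lies a broader difficulty. The available conditions require a rate of convergence for the whole chain. Such a rate is hard to establish, and may fail because of parts of the state space that have little effect on the quantile being estimated. We ask what is actually needed.

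Some notation will make the question precise. Let $X=\{X_0,X_1,\ldots\}$ be a Harris ergodic Markov chain on a countably generated state space $\sX$, with kernel $P$, invariant distribution $\pi$ and an arbitrary initial distribution. A subscript $\pi$ indicates a stationary start, and $\pi(u)=\int u\,d\pi$. Put
\[
d_m(x)=\sup_A|P^m(x,A)-\pi(A)| \quad\text{and}\quad \beta_m=\pi(d_m) \; .
\]
Harris ergodicity gives $d_m(x)\downarrow0$ for every $x$, hence $\beta_m\downarrow0$, but the convergence can be arbitrarily slow.

For measurable $g:\sX\to\R$, let $Y_i=g(X_i)$, let $F$ be the distribution function of $g$ under $\pi$, and let $F_n$ be the empirical distribution function of $Y_0,\ldots,Y_{n-1}$. We call $\xi$ a \emph{smooth level} if $F$ has a derivative $f=F'(\xi)\in(0,\infty)$. Then $\xi$ is the unique quantile of order $q=F(\xi)\in(0,1)$, and its usual estimator is $\hat\xi_n=\inf\{y:F_n(y)>q\}$. Define
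\[
S_n=\sum_{i=0}^{n-1}\left(\ind\{Y_i\le\xi\}-q\right) \quad\text{and}\quad L_n=-\frac{S_n}{nf} \; .
\]
A Bahadur representation \citep{baha:1966,ghos:1971} says that $\hat\xi_n-\xi$ agrees with $L_n$ to first order. It turns a CLT for a bounded function,
\begin{equation}\label{eq:ind}
S_n/\sqrt n\dto \text{N}(0,\sigma^2) \; ,
\end{equation}
into the quantile CLT
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\xi_n-\xi)\dto \text{N}(0,\sigma^2/f^2) \; .
\end{equation}
Sequential procedures use the FCLT in the form of \citet{glyn:whit:1992}, that is
\begin{equation}\label{eq:fclt}
\sqrt N\,(\hat\xi_{\lfloor Nt\rfloor}-\xi)\dto \frac{\sigma}{f}\,\frac{B(t)}{t} \quad\text{in } D[t_1,t_2] \text{ for all } 0<t_1<t_2 \; ,
\end{equation}
where $B$ is standard Brownian motion. Whenever we say that \eqref{eq:clt} or \eqref{eq:fclt} holds, we include that \eqref{eq:ind} holds with the same $\sigma$.

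Earlier work obtains such results from quantitative assumptions on the dependence. \citet{sen:1972} treats $\phi$-mixing sequences and \citet{yosh:1995} strongly mixing ones, in each case at a prescribed rate. The CLT \eqref{eq:clt} is known under summable strong mixing coefficients \citep{sun:lahi:2006} and, in MCMC, under polynomial ergodicity of order greater than one \citep{doss:2014}. Results that allow long memory use Gaussian or linear structure \citep{dehl:taqq:1989,ho:hsin:1996,wu:2005}. Sequential output analysis likewise relies on drift conditions or rates of decay of dependence \citep{jone:2006,vats:2019,peng:2024,ge:liu:2026}.

Our main result is that the Bahadur representation needs no rate at all. For every Harris ergodic chain, it holds at each smooth level satisfying a qualitative condition that we call regularity. Almost every smooth level is regular. For a Feller chain with a continuous target density, a smooth level of a coordinate is regular whenever the marginal density there is the integral of the joint density. The representation holds on every scale between $1/n$ and $1$, so it transfers non-Normal limits as well as Normal ones.

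This leads to conditions that are both necessary and sufficient. At a regular level, \eqref{eq:clt} holds for some $\sigma\ge0$ if and only if $\hat\xi_n$ is $\sqrt n$-consistent. For reversible samplers and deterministic scan Gibbs samplers, the same condition is equivalent to \eqref{eq:fclt}, and it implies asymptotic validity of the relative standard deviation stopping rule. Consistency of the variance and density estimators is not assumed. For these samplers, \eqref{eq:clt} implies \eqref{eq:fclt} even at smooth levels that are not regular. That implication is false for general Harris ergodic chains.

Section~\ref{sec:rep} introduces regular levels and states the representation. Section~\ref{sec:app} applies it to limit theorems and stopping rules. Section~\ref{sec:ex} examines the boundaries of the results through three examples and ends with a discussion. Proofs are in the appendices.

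\section{Linear representation of sample quantiles} \label{sec:rep}

To compare $\hat\xi_n-\xi$ with $L_n$, one must show that the chain spends the right fraction of its time in a shrinking neighborhood of $\{g=\xi\}$. The usual approach bounds the variance of this occupation time, which is where summability of the mixing coefficients enters. However, an occupation time is nonnegative and has a known mean. It is enough to rule out visits that come in very large clusters, and this is a qualitative matter.

We call a smooth level $\xi$ \emph{regular} if
\begin{equation}\label{eq:reg}
\lim_{m\to\infty}\ \limsup_{h\downarrow0}\ \frac1h\int_{\{|g-\xi|\le h\}}d_m\,d\pi=0 \; .
\end{equation}
In words, a chain started close to $\{g=\xi\}$ forgets its starting point eventually, however close the start. No speed is specified. Recall that $P$ is Feller if it maps bounded continuous functions to continuous functions.

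\begin{proposition}\label{prop:reg}
Let $X$ be Harris ergodic.
\begin{enumerate}
\item[(a)] Lebesgue almost every smooth level is regular. In particular, if $F$ is absolutely continuous, then the quantile of order $q$ is a regular level for almost every $q\in(0,1)$.
\item[(b)] Suppose $\sX$ is an open subset of $\R^d$, $P$ is Feller, $\pi$ has a continuous density $\rho$ on $\sX$, and $g(x)=x_1$. Then a smooth level $\xi$ is regular whenever
\begin{equation}\label{eq:marg}
F'(\xi)=\int_{\{y:\,(\xi,y)\in\sX\}}\rho(\xi,y)\,dy \; .
\end{equation}
For $d=1$, this condition means $\xi\in\sX$.
\end{enumerate}
\end{proposition}

Condition \eqref{eq:marg} involves only the target. For instance, it holds if $\sX=\R^d$ and $\rho(x_1,\cdot)$ is dominated by one integrable function for all $x_1$ near $\xi$.

By a \emph{scale} we mean a positive sequence $h_N$ with $h_N\to0$ and $Nh_N\to\infty$. The following is our main result. We prove it, along with Proposition~\ref{prop:reg}, in Appendix~\ref{app:rep}.

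\begin{theorem}\label{thm:rep}
Let $X$ be Harris ergodic, $\xi$ a regular level and $h_N$ a scale. Then for all $K\ge1$ and $\eta>0$, the probability that some $n\in[N/K,KN]$ satisfies both
\[
\min\{|\hat\xi_n-\xi|,\,|L_n|\}\le Kh_N \quad\text{and}\quad |\hat\xi_n-\xi-L_n|>\eta h_N
\]
tends to zero as $N\to\infty$. In particular, if either $\hat\xi_n-\xi$ or $L_n$ is $O_p(h_n)$, then
\[
\hat\xi_n=\xi+\frac{q-F_n(\xi)}{f}+o_p(h_n) \; .
\]
\end{theorem}

Hence $(\hat\xi_{\lfloor Nt\rfloor}-\xi)/h_N$ converges in distribution, at a fixed $t>0$ or in $D[t_1,t_2]$, if and only if $L_{\lfloor Nt\rfloor}/h_N$ does, and the limits agree. Since the remainder vanishes in probability, the same is true jointly for finitely many quantiles and together with any ergodic averages.

\begin{remark}
Theorem~\ref{thm:rep} and Proposition~\ref{prop:reg}(a) hold, with the same proofs, for every stationary absolutely regular sequence $\{Y_i\}$. One replaces $d_m(X_0)$ by the total variation distance between the conditional law of $(Y_i)_{i\ge m}$ given $(Y_i)_{i\le0}$ and its unconditional law.
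\end{remark}

\section{Applications} \label{sec:app}

We now take the scale $N^{-1/2}$. We first determine when \eqref{eq:clt} and \eqref{eq:fclt} hold, and then turn to the stopping rule.

\subsection{Central limit theorems}

Say that $\hat\xi_n$ is $\sqrt n$-consistent if $\sqrt n(\hat\xi_n-\xi)$ is bounded in probability. Part (b) of the next result covers all smooth levels, regular or not. It shows that the Bahadur representation is necessary for the familiar CLT.

\begin{theorem}\label{thm:clt}
Let $X$ be Harris ergodic and $\xi$ a smooth level.
\begin{enumerate}
\item[(a)] If $\hat\xi_n$ is $\sqrt n$-consistent, then \eqref{eq:ind} holds for some $\sigma\in[0,\infty)$. If $\xi$ is regular, then $\sqrt n$-consistency, \eqref{eq:ind} and \eqref{eq:clt} are equivalent, where $\sigma=0$ is allowed.
\item[(b)] Suppose \eqref{eq:ind} holds with $\sigma>0$. Then the following are equivalent: the CLT \eqref{eq:clt}; the representation $\hat\xi_n-\xi=L_n+o_p(n^{-1/2})$; and
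\begin{equation}\label{eq:local}
\sqrt n\left\{F_n(\xi+x/\sqrt n)-F_n(\xi)\right\}\to fx \quad\text{in probability, for every } x\in\R \; .
\end{equation}
\end{enumerate}
\end{theorem}

For the FCLT we need some structure on the sampler.

\medskip
\noindent\textbf{Condition (S).} Either $P$ is reversible with respect to $\pi$, or $P$ is a composition of finitely many $\pi$-reversible kernels, each of which is a positive semidefinite operator on $L^2(\pi)$.
\medskip

The first alternative includes every Metropolis--Hastings algorithm and every random scan of reversible updates. The second includes every deterministic scan Gibbs sampler, since a Gibbs update is an orthogonal projection. Condition (S) places no limit on how slowly the chain converges.

\begin{theorem}\label{thm:fclt}
Let $X$ be Harris ergodic and $\xi$ a smooth level.
\begin{enumerate}
\item[(a)] Suppose (S) holds and $\xi$ is regular. Then the following are equivalent: $\hat\xi_n$ is $\sqrt n$-consistent; $\sup_n\Var_\pi(S_n)/n<\infty$; the CLT \eqref{eq:clt}; the FCLT \eqref{eq:fclt}. When they hold, $\sigma^2=\lim_n\Var_\pi(S_n)/n>0$.
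\item[(b)] Under (S), \eqref{eq:clt} implies \eqref{eq:fclt} whether or not $\xi$ is regular.
\item[(c)] If $\sum_m\beta_m<\infty$ and $\sigma^2=\lim_n\Var_\pi(S_n)/n$ is positive, then \eqref{eq:fclt} holds without (S) or regularity.
\end{enumerate}
\end{theorem}

Part (c) gives the FCLT anticipated by \citet{fleg:gong:2013} at every smooth level, since polynomial ergodicity of any order greater than one makes $\beta_m$ summable. We include it for completeness. It is close to known empirical process theory for Harris chains \citep{leve:1988}, whereas (a) and (b) require no rate.

Some simulation output does not come from a Harris chain. Much of Theorem~\ref{thm:clt} survives there at almost every level.

\begin{proposition}\label{prop:gen}
Let $\{Y_i\}$ be any stationary sequence with marginal distribution function $F$. Let $E$ be a Borel set of smooth levels $\xi$ at each of which \eqref{eq:ind} holds with some $\sigma(\xi)>0$. Then \eqref{eq:clt} holds at almost every $\xi\in E$. If $\{Y_i\}$ is strongly mixing, however slowly, then also $\hat\xi_n-\xi=L_n+o_p(n^{-1/2})$ at almost every $\xi\in E$.
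\end{proposition}

Theorem~\ref{thm:clt} and Proposition~\ref{prop:gen} are proved in Appendix~\ref{app:clt}, and Theorem~\ref{thm:fclt} in Appendix~\ref{app:fclt}.

\subsection{Sequential fixed-width procedures}

Let $b_n=\lfloor\sqrt n\rfloor$ and $a_n=\lfloor n/b_n\rfloor$. Let $U_j(y)$ be the proportion of the $j$th batch of $b_n$ consecutive observations that are at most $y$, and let $\bar U(y)$ be the average of $U_1(y),\ldots,U_{a_n}(y)$. The batch means estimator at the sample quantile and the Gaussian kernel density estimator are
\[
\hat\sigma_n^2=\frac{b_n}{a_n-1}\sum_{j=1}^{a_n}\left\{U_j(\hat\xi_n)-\bar U(\hat\xi_n)\right\}^2
\quad\text{and}\quad
\hat f_n=\frac1{nw_n}\sum_{i=0}^{n-1}\Phi'\left(\frac{Y_i-\hat\xi_n}{w_n}\right) ,
\]
where $\Phi$ is the standard Normal distribution function. The bandwidth $w_n>0$ may depend on the data. We require $n^rw_n\to c$ with probability one (w.p.1) for constants $r\in(0,1/2)$ and $c\in(0,\infty)$. The customary choice is $r=1/5$.

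Put $\hat\gamma_n=\hat\sigma_n/\hat f_n$ and $\hat\lambda_n=\sqrt{q(1-q)}/\hat f_n$. These estimate the standard deviation in \eqref{eq:clt} and its value under independent sampling. Let $z=\Phi^{-1}(1-\delta/2)$, fix $n^*\ge2$, and let $p(n)>0$ satisfy $p(n)=o(n^{-1/2})$. The relative standard deviation rule of \citet{fleg:gong:2013} stops at
\[
T(\epsilon)=\inf\left\{n\ge n^*:2z\hat\gamma_n/\sqrt n+p(n)\le\epsilon\hat\lambda_n\right\}
\]
and reports the interval $C[n]=\hat\xi_n\pm z\hat\gamma_n/\sqrt n$ at $n=T(\epsilon)$. We prove the following in Appendix~\ref{app:stop}.

\begin{theorem}\label{thm:stop}
Let $X$ be Harris ergodic and $\xi$ a smooth level. Suppose one of the following holds:
\begin{enumerate}
\item[(a)] Condition (S) holds, $\xi$ is regular and $\hat\xi_n$ is $\sqrt n$-consistent;
\item[(b)] Condition (S) and the CLT \eqref{eq:clt} hold;
\item[(c)] $\sum_m\beta_m<\infty$ and $\sigma^2=\lim_n\Var_\pi(S_n)/n>0$.
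\end{enumerate}
Then $T(\epsilon)<\infty$ w.p.1 for each $\epsilon>0$. As $\epsilon\to0$,
\[
\epsilon^2T(\epsilon)\to\frac{4z^2\sigma^2}{q(1-q)} \ \text{ in probability}
\qquad\text{and}\qquad
\Pr\left(\xi\in C[T(\epsilon)]\right)\to1-\delta \; .
\]
\end{theorem}

In case (a), the only quantitative assumption is that the Monte Carlo error has order $n^{-1/2}$. This is already taken for granted whenever a conventional standard error is reported.

\begin{remark}
We do not show that $\hat\gamma_n$ or $\hat\lambda_n$ is strongly consistent. Apart from the term $p(n)$, the density estimate cancels from the stopping criterion. Early termination is therefore excluded by a one-sided almost sure bound on $\hat\sigma_n$, and convergence in probability suffices for everything else. The absolute precision and relative magnitude rules have no such cancellation, and Theorem~\ref{thm:stop} makes no claim about them.
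\end{remark}

\section{Examples} \label{sec:ex}

The first example finds an exact threshold for a familiar sampler. The second shows what regularity provides and what happens without it. The third shows that Condition (S) cannot simply be dropped.

\subsection{Exponential distribution}

Consider an independence Metropolis sampler for the Exp(1) distribution with an exponential proposal of rate $\theta$, and let $g(x)=x$. This chain is reversible, Feller and Harris ergodic on $(0,\infty)$, so every $\xi>0$ is regular by Proposition~\ref{prop:reg}(b).

Let $\psi=\ind_{(0,\xi]}-q$ and $w(x)=e^{(\theta-1)x}/\theta$. By Lemma~\ref{lem:sector} below, $\Var_\pi(S_n)/n$ is bounded if and only if $\pi(\psi\varphi)^2\le C\cE(\varphi)$ for some $C$ and all $\varphi\in L^2(\pi)$. Here
\[
\cE(\varphi)=\frac12\iint\frac{\{\varphi(x)-\varphi(y)\}^2}{\max\{w(x),w(y)\}}\,\pi(dx)\pi(dy) \; .
\]
If $\theta<2$, then $\pi(w)<\infty$. The bound follows by applying the Cauchy--Schwarz inequality to
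\[
\pi(\psi\varphi)=\frac12\iint\{\psi(x)-\psi(y)\}\{\varphi(x)-\varphi(y)\}\,\pi(dx)\pi(dy) \; .
\]
If $\theta\ge2$, take $\varphi=w\ind_{(\xi,K)}$. Then $|\pi(\psi\varphi)|=q\pi(\varphi)$ and $\cE(\varphi)\le2\pi(\varphi)$, while $\pi(\varphi)\to\infty$ as $K\to\infty$, so the bound fails.

Thus for $\theta<2$, every sample quantile satisfies the FCLT and the stopping rule is valid. For $\theta\ge2$, no sample quantile is $\sqrt n$-consistent. The same threshold is known for ergodic averages \citep{robe:1999,jarn:robe:2002}.

\subsection{Scale mixtures}

Let $\{V_i\}$ be any reversible Harris ergodic chain with positive values, let $\{Z_i\}$ be independent of it, i.i.d.\ and symmetric with no atom at zero, and put $Y_i=V_iZ_i$. The chain $X_i=(V_i,Z_i)$ is reversible and Harris ergodic, and $d_m$ depends only on the first coordinate when $m\ge1$. The signs of the $Y_i$ are i.i.d., so \eqref{eq:ind} holds at the median $\xi=0$ with $\sigma^2=1/4$.

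First let $Z_i$ be standard Normal and suppose $E_\pi V_0^{-1}<\infty$. Then $0$ is a smooth level with $f=\Phi'(0)E_\pi V_0^{-1}$. The ratio in \eqref{eq:reg} is at most $E_\pi[d_m(X_0)/V_0]$, which tends to zero. So the FCLT holds for the median and the stopping rule is valid, no matter how slowly $\{V_i\}$ mixes.

Now let $Z_i=\pm1$ and fix $\kappa\ge1$. From $v\in(0,1)$, let $V$ jump with probability $v^\kappa$ to a fresh draw from the density $(\kappa+1)u^\kappa$ on $(0,1)$, and otherwise stay put. This chain is reversible with respect to the Uniform distribution, so $F$ is Uniform on $(-1,1)$. Since $\hat\xi_n$ is one of the observations, the sample median satisfies
\[
{\Pr}_\pi(|\hat\xi_n|\le y)\le{\Pr}_\pi\Big(\min_{i<n}V_i\le y\Big)\le y+ny^{\kappa+1} \; .
\]
Taking $y=x/\sqrt n$ with $x$ small rules out a Normal limit for $\kappa=1$. For $\kappa>1$, we get $\sqrt n|\hat\xi_n|\to\infty$ in probability. Hence exceptional levels exist, even for a reversible chain with a flat target density and i.i.d.\ indicators.

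All other levels of this chain are regular, by Proposition~\ref{prop:reg}(b) on $\sX=(-1,0)\cup(0,1)$. Suppose $\kappa>1$ and $0<\xi<1$. After the first jump, the sojourn lengths $\tau$ of $V$ are i.i.d., with $\Pr(\tau>t)$ asymptotic to a multiple of $t^{-\alpha}$ for $\alpha=1+1/\kappa$. The contributions of the sojourns to $S_n$ are i.i.d.\ with mean zero. A contribution equals $(1-q)\tau$ when $V\le\xi$ and has exponential tails otherwise. The stable limit theorem for renewal reward sums shows that $S_n/n^{1/\alpha}$ has a nondegenerate $\alpha$-stable limit. By Theorem~\ref{thm:rep}, so does $n^{1/(\kappa+1)}(\hat\xi_n-\xi)$.

\subsection{A non-reversible chain}

Generate a sequence of signs by concatenating i.i.d.\ tours. With probability $1/2$, a tour is a single fair sign. Otherwise it is $M$ plus signs followed by $M$ minus signs, where $\Pr(M\ge k)=k^{-3/2}$ for $k\ge1$. Let $Y_i$ be the $i$th sign times a fresh Uniform$(0,1)$ variable. The state records the current tour, the position in it and the Uniform variable. Tour lengths are aperiodic with finite mean, so the chain is Harris ergodic, and $F$ is Uniform on $(-1,1)$.

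For $m\ge1$, $d_m$ does not depend on the Uniform variable. At $\xi=0$ the ratio in \eqref{eq:reg} therefore equals $\beta_m$, and the median is regular. A complete tour contributes $0$ or $\pm1/2$ to $S_n$, and the incomplete tours at the two ends contribute $O_p(1)$. Thus \eqref{eq:ind} holds with $\sigma>0$, and Theorem~\ref{thm:clt} gives \eqref{eq:clt}.

If \eqref{eq:fclt} held, Theorem~\ref{thm:rep} would give $\max_{N/2\le n\le N}|S_n|=O_p(\sqrt N)$. But this window contains of order $N$ complete tours, and with probability tending to one, one of them has $M>N^{0.6}$. The sample median satisfies the CLT but not the FCLT.

\subsection{Discussion}

At a regular level, estimating a quantile by MCMC is, to first order, the same problem as estimating the corresponding probability. Slow mixing can make that probability hard to estimate, but it adds no separate difficulty for the quantile. For reversible samplers and Gibbs samplers, the CLT, the FCLT and validity of the relative standard deviation rule then all follow from finiteness of a single asymptotic variance, that of the indicator of $\{g\le\xi\}$.

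The results are asymptotic for a fixed chain and a fixed level. They do not say how small $\epsilon$ must be in a given problem, and they do not provide a test of whether the variance is finite. When it is infinite, Theorem~\ref{thm:rep} still transfers any limit process of the indicator average to the quantile. Using this to build stopping rules for quantiles with non-Normal limits is a natural next step.

\begin{appendix}

\section{Proofs of Proposition~\ref{prop:reg} and Theorem~\ref{thm:rep}} \label{app:rep}

Three facts are used throughout the appendices. First,
\begin{equation}\label{eq:switch}
\hat\xi_n\le y \iff F_n(y)>q \; .
\end{equation}
Second, at a smooth level there is a constant $C$ such that $\pi(|g-\xi|\le y)\le Cy$ for all $y>0$. Third, the law of $(X_i)_{i\ge m}$ is within $E\,d_m(X_0)$ of its stationary law in total variation, and this bound tends to zero. So any convergence or tightness statement about sums that is unaffected by deleting finitely many initial terms holds under every initial distribution once it holds under one. We prove such statements under stationarity without further comment.

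\begin{proof}[Proof of Proposition~\ref{prop:reg}]
(a) The measures $\nu_m(A)=\int_{\{g\in A\}}d_m\,d\pi$ on $\R$ decrease in $m$ and have total mass $\beta_m$. By Lebesgue's differentiation theorem, the limits
\[
\nu_m'(\xi)=\lim_{h\downarrow0}\nu_m([\xi-h,\xi+h])/(2h)
\]
exist for all $m$ at almost every $\xi$, and $\int\nu_m'(\xi)\,d\xi\le\beta_m$. Since $\nu_m'$ decreases in $m$ and $\beta_m\to0$, we have $\nu_m'(\xi)\to0$ almost everywhere. This is \eqref{eq:reg}.

If $F$ is absolutely continuous, the points that are not regular levels lie in the union of a null set and $\{F'=0\}$, which has $F$-measure zero. The quantile of a uniformly distributed order has distribution $F$, and the second assertion follows.

(b) We first show that $d_m\to0$ uniformly on compact sets. For an irreducible aperiodic Feller chain whose maximal irreducibility measure has support with nonempty interior, compact sets are small \citep[Proposition~6.2.8 and Theorem~5.5.7]{meyn:twee:2009}. Apply this to a closed ball in $\{\rho>0\}$. We obtain $k\ge1$, a probability measure $\nu$ and a continuous $s:\sX\to[0,1]$ with $\pi(s)>0$ such that
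\[
Q(x,\cdot)=P^k(x,\cdot)-s(x)\nu(\cdot)
\]
is a nonnegative kernel. The functions $Q^\ell1$ are continuous and decrease to a limit $u\ge0$ with $u=P^ku-s\,\nu(u)$. Integrating against $\pi$ gives $\nu(u)=0$. Hence $u=P^{k\ell}u\to\pi(u)$ pointwise, so $u$ is constant and therefore zero. By Dini's theorem, $Q^\ell1\to0$ uniformly on compact sets. The decomposition
\[
P^{k\ell}(x,\cdot)=Q^\ell(x,\cdot)+\sum_{j<\ell}Q^js(x)\,\nu P^{k(\ell-1-j)}(\cdot)
\]
gives $d_{k\ell+m}(x)\le Q^\ell1(x)+\nu(d_m)$, which proves the claim.

Now fix $\eta>0$. By \eqref{eq:marg}, there is a compact $J\subset\{y:(\xi,y)\in\sX\}$ with $\int_J\rho(\xi,y)\,dy\ge f-\eta$. For small $h_0$, the compact set $G=[\xi-h_0,\xi+h_0]\times J$ lies in $\sX$. (For $d=1$, omit $J$.) Continuity of $\rho$ gives $\limsup_{h\downarrow0}\pi(\{|g-\xi|\le h\}\setminus G)/(2h)\le\eta$. Thus
\[
\limsup_{h\downarrow0}\frac1{2h}\int_{\{|g-\xi|\le h\}}d_m\,d\pi\le f\sup_Gd_m+\eta \; .
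\]
Let $m\to\infty$ and then $\eta\to0$.
\end{proof}

The key step for Theorem~\ref{thm:rep} is a law of large numbers for rare sets.

\begin{lemma}\label{lem:lln}
Let $X$ be stationary and Harris ergodic. Suppose sets $A_N$ and integers $n_N$ satisfy $p_N=\pi(A_N)\to0$, $n_Np_N\to\infty$ and
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\pi(d_m\ind_{A_N})/p_N=0 \; .
\]
Then $(n_Np_N)^{-1}\sum_{i<n_N}\ind_{A_N}(X_i)\to1$ in $L^1$.
\end{lemma}

\begin{proof}
Drop the subscript $N$. Put $\ell=\lceil1/p\rceil$ and $J=\lfloor n/\ell\rfloor$, so that $\ell p\le2$, $\ell p\to1$ and $\ell,J\to\infty$. Let $V_j$ be the number of visits to $A$ in the $j$th block of length $\ell$.

Fix integers $K>m\ge1$. If $V_1>2K$, then $V_1-K\ge V_1/2$ of the visits in the first block are followed by at least $K$ further visits in that block. When a visit at time $i$ has this property, more than $K-m$ visits occur at times $i+m,\ldots,i+\ell$. Under stationarity, the latter event has probability at most $2/(K-m)$ by Markov's inequality. Given $X_i=x$, it therefore has probability at most $d_m(x)+2/(K-m)$. Summing over $i<\ell$ gives
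\begin{equation}\label{eq:ui}
E[V_1;V_1>2K]\le2\ell\int_A\Big(d_m+\frac2{K-m}\Big)d\pi\le\frac{4\pi(d_m\ind_A)}p+\frac8{K-m} \; .
\end{equation}

Let $V_j'=\min(V_j,2K)$. Blocks that are not adjacent are at least $\ell$ steps apart, so $|\Cov(V_j',V_k')|\le4K^2\beta_\ell$ for $|j-k|\ge2$. Hence
\[
E\Big|\frac1J\sum_{j\le J}V_j-\ell p\Big|\le2E[V_1;V_1>2K]+2K\sqrt{3/J+\beta_\ell} \; .
\]
Let $N\to\infty$, then $K\to\infty$, then $m\to\infty$. By \eqref{eq:ui}, $J^{-1}\sum_{j\le J}V_j\to1$ in $L^1$. Finally, $J/(np)\to1$, and the expected number of visits after the last complete block is at most $2$.
\end{proof}

For a scale $h_N$, define
\[
D_N(t,x)=\frac1{Nh_N}\sum_{i<\lfloor Nt\rfloor}\left(\ind\{Y_i\le\xi+xh_N\}-\ind\{Y_i\le\xi\}\right) .
\]
We say the \emph{local law} holds at this scale if $D_N(t,x)\to ftx$ in probability for all $t\ge0$ and $x\in\R$.

\begin{lemma}\label{lem:local}
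Let $\xi$ be a smooth level.
\begin{enumerate}
\item[(a)] If $\xi$ is regular, the local law holds at every scale.
\item[(b)] If $\sum_m\beta_m<\infty$, then \eqref{eq:local} holds.
\item[(c)] If \eqref{eq:local} holds, then the local law holds at the scale $N^{-1/2}$ and at every scale with $\sqrt Nh_N\to\infty$.
\item[(d)] If the local law holds at the scale $h_N$, then it holds uniformly for $(t,x)$ in compact sets, and the conclusion of Theorem~\ref{thm:rep} holds for that scale.
\end{enumerate}
Parts (c) and (d) are also true for arbitrary stationary sequences.
\end{lemma}

\begin{proof}
(a) For $t>0$ and $x>0$, apply Lemma~\ref{lem:lln} with $A_N=\{\xi<g\le\xi+xh_N\}$ and $n_N=\lfloor Nt\rfloor$. Here $p_N\sim fxh_N$, so its hypothesis follows from \eqref{eq:reg}. The case $x<0$ is the same.

(b) For any set $A$,
\[
\frac1n\Var_\pi\Big(\sum_{i<n}\ind_A(X_i)\Big)\le\int_A\Big(1+2\sum_{m\ge1}d_m\Big)d\pi \; .
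\]
The integrand is integrable, so the bound tends to zero with $\pi(A)$. Thus the left side of \eqref{eq:local} has vanishing variance, and its mean tends to $fx$.

(c) By monotonicity, \eqref{eq:local} remains true when $x$ is replaced on the left by $x_n\to x$. Taking $n=\lfloor Nt\rfloor$ then gives the local law at the scale $N^{-1/2}$.

If $\sqrt Nh_N\to\infty$, put $\ell=\lfloor h_N^{-2}\rfloor=o(N)$. Then $\{F_\ell(\xi+xh_N)-F_\ell(\xi)\}/h_N\to fx$ in probability. This variable has constant sign and its mean has the same limit, so it converges in $L^1$. Averaging over consecutive blocks of length $\ell$ gives $D_N(t,x)\to ftx$ in $L^1$, since the incomplete block contributes $O(\ell/N)$ in mean.

(d) On each of $\{x\ge0\}$ and $\{x\le0\}$, the function $D_N$ is monotone in each variable, and its limit is continuous. Convergence on finite grids therefore gives uniform convergence on compact sets. In particular,
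\[
\Delta_N=\sup_{N/K\le n\le KN}\ \sup_{|x|\le K+\eta}\left|\frac{F_n(\xi+xh_N)-F_n(\xi)}{fh_N}-x\right|\to0
\]
in probability. Suppose $\Delta_N<\eta/2$. Fix $n$ in this range and put $a=(\hat\xi_n-\xi)/h_N$ and $b=L_n/h_N$. By \eqref{eq:switch}, for $|x|\le K+\eta$,
\[
x\ge b+\eta/2\ \Rightarrow\ a\le x
\qquad\text{and}\qquad
x\le b-\eta/2\ \Rightarrow\ a>x \; .
\]
If $\min(|a|,|b|)\le K$ and $|a-b|>\eta$, then some such $x$ lies between $a$ and $b$ at distance at least $\eta/2$ from each. This contradicts one of the two implications.
\end{proof}

Theorem~\ref{thm:rep} follows from parts (a) and (d) of Lemma~\ref{lem:local}.

\section{Proofs of Theorem~\ref{thm:clt} and Proposition~\ref{prop:gen}} \label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(a)]
If $|\hat\xi_n-\xi|<K/\sqrt n$, then by \eqref{eq:switch} both $q$ and $F_n(\xi)$ lie between $F_n(\xi-K/\sqrt n)$ and $F_n(\xi+K/\sqrt n)$. So on this event,
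\[
|S_n|/\sqrt n\le\sqrt n\left\{F_n(\xi+K/\sqrt n)-F_n(\xi-K/\sqrt n)\right\} .
\]
The right side has stationary mean at most $CK$. Thus $\sqrt n$-consistency implies that $S_n/\sqrt n$ is bounded in probability.

We now use a theorem of \citet[Chapter~II]{chen:1999}, also stated in \citet{jone:2004}. For a Harris ergodic chain and $\psi\in L^2(\pi)$ with $\pi(\psi)=0$, the sums $n^{-1/2}\sum_{i<n}\psi(X_i)$ converge in distribution to $\text{N}(0,\sigma^2)$ for some $\sigma\ge0$ if and only if they are bounded in probability. This gives \eqref{eq:ind}. At a regular level, \eqref{eq:ind} implies \eqref{eq:clt} by Theorem~\ref{thm:rep}, and \eqref{eq:clt} implies $\sqrt n$-consistency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}(b)]
By Lemma~\ref{lem:local}(c) and (d), \eqref{eq:local} implies the representation, which in turn implies \eqref{eq:clt}. It remains to deduce \eqref{eq:local} from \eqref{eq:clt}. The only dependence property we use is that the stationary sequence is strongly mixing. For a Harris ergodic chain, its coefficients satisfy $\alpha_m\le\beta_m$.

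Fix $x>0$ and put
\[
W_n=S_n/\sqrt n \quad\text{and}\quad A_n=n^{-1/2}\sum_{i<n}\ind\{\xi<Y_i\le\xi+x/\sqrt n\} \; .
\]
Since $E_\pi A_n\to fx$, the pairs $(W_n,A_n)$ are tight. Let $(W,A)$ be any subsequential limit. Then $W\sim\text{N}(0,\sigma^2)$, $A\ge0$ and $EA\le fx$.

We claim that $W$ and $A$ are independent. For $s\in\R$ and $u\ge0$, let $\chi_n(s,u)=E_\pi\exp(\ii sW_n-uA_n)$. Fix $k$. Let $W_n'$ and $A_n'$ be the contributions of the first $\lfloor n/k\rfloor$ terms to $W_n$ and $A_n$, and let $\chi_n'$ be their joint transform. Split the $n$ terms into $k$ such blocks, and delete $m$ terms from the end of each block together with any leftover terms. This changes the exponents by $o(1)$. For $k$ variables bounded by one in modulus and separated by gaps of length $m$, the mean of the product is within $16k\alpha_m$ of the product of the means \citep{volk:roza:1959}. Letting $n\to\infty$ and then $m\to\infty$ gives $\chi_n-(\chi_n')^k\to0$.

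For any $\eta>0$, we have $|e^{\ii sW_n'}-1|\le|s|\eta+2\cdot\ind\{|W_n'|>\eta\}$ and $0\le1-e^{-uA_n'}\le\min(1,uA_n')$. Bounding the covariance of these two variables gives
\[
|\chi_n'(s,u)-\chi_n'(s,0)\chi_n'(0,u)|\le2|s|\eta u\,E_\pi A_n'+4{\Pr}_\pi(|W_n'|>\eta) \; .
\]
Now $E_\pi A_n'\to fx/k$ and $W_n'\dto\text{N}(0,\sigma^2/k)$. Since $|a^k-b^k|\le k|a-b|$ in the unit disc,
\[
\limsup_n|\chi_n(s,u)-\chi_n(s,0)\chi_n(0,u)|\le2|s|\eta ufx+8k\,\Phi(-\eta\sqrt k/\sigma) \; .
\]
Letting $k\to\infty$ and then $\eta\to0$ proves the claim.

By \eqref{eq:switch}, $\{\sqrt n(\hat\xi_n-\xi)\le x\}=\{W_n+A_n>0\}$. By independence, $W+A$ has no atoms, so \eqref{eq:clt} and Jensen's inequality give
\[
\Phi(fx/\sigma)=E\,\Phi(A/\sigma)\le\Phi(EA/\sigma)\le\Phi(fx/\sigma) \; .
\]
On $[0,\infty)$, $\Phi$ is strictly concave and strictly increasing. Hence $A=fx$ w.p.1. This holds for every subsequential limit, so $A_n\to fx$ in probability.

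For $x<0$, let $A_n$ count the observations in $(\xi+x/\sqrt n,\xi]$ instead. The same argument applies to $\{\sqrt n(\hat\xi_n-\xi)>x\}=\{W_n\le A_n\}$.
\end{proof}

The next argument is in the spirit of the almost everywhere results on superefficiency \citep{baha:1964}. Here monotonicity yields convergence along the full sequence.

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
For $y\in E$, the Kolmogorov distance between the law of $\sqrt n\{F_n(y)-F(y)\}$ and $\text{N}(0,\sigma^2(y))$ tends to zero. Both this distance and $\sigma(y)$ are measurable in $y$. By the theorems of Egorov and Lusin, almost all of $E$ is covered by countably many compact sets $G\subset E$ on which the convergence is uniform and $\sigma$ is continuous. By the Lebesgue density theorem, it suffices to consider a density point $\xi$ of one such $G$.

Fix $x\in\R$. There are points $y_n^-,y_n^+\in G$ with $y_n^-\le\xi+x/\sqrt n\le y_n^+$ for large $n$ and $\sqrt n(y_n^\pm-\xi)\to x$. For either sequence, \eqref{eq:switch} and uniform convergence on $G$ give
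\[
\Pr(\hat\xi_n\le y_n)=\Pr\left(\sqrt n\{F_n(y_n)-F(y_n)\}>-fx+o(1)\right)\to\Phi(fx/\sigma(\xi)) \; .
\]
These two probabilities bracket $\Pr(\sqrt n(\hat\xi_n-\xi)\le x)$, which proves \eqref{eq:clt}. Under strong mixing, the proof of Theorem~\ref{thm:clt}(b) then gives the representation.
\end{proof}

\section{Proof of Theorem~\ref{thm:fclt}} \label{app:fclt}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. For real functions, put
\[
\cE(\varphi)=\langle(I-P)\varphi,\varphi\rangle \quad\text{and}\quad \|\psi\|_-=\sup\{\langle\psi,\varphi\rangle:\cE(\varphi)\le1\} \; .
\]
The following lemma concerns only ergodic averages, and we claim no priority for it. The implication from (ii) to (iii) follows \citet{kipn:vara:1986}, \citet{vara:1995} and \citet{wu:1999}. Sector bounds for products of projections appear in \citet{dely:dely:1999}. On the necessity of variance conditions, see \citet{hagg:rose:2007} and the recent work of \citet{brow:2026}. We give a proof in the form we need.

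\begin{lemma}\label{lem:sector}
Let $X$ be stationary and Harris ergodic, and suppose (S) holds. Let $\psi$ be bounded with $\pi(\psi)=0$ and $\|\psi\|>0$, and put $S_n(\psi)=\sum_{i<n}\psi(X_i)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $S_n(\psi)/\sqrt n$ is bounded in probability;
\item[(ii)] $\|\psi\|_-<\infty$;
\item[(iii)] $\Var(S_n(\psi))/n\to\sigma^2\in(0,\infty)$ and $S_{\lfloor Nt\rfloor}(\psi)/\sqrt N\dto\sigma B(t)$ in $D[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly (iii) implies (i). We will use the identity
\begin{equation}\label{eq:energy}
2\cE(u)=\left(\|u\|^2-\|Pu\|^2\right)+\|u-Pu\|^2 \; ,
\end{equation}
which also holds with the adjoint $P^*$ in place of $P$.

\emph{A sector bound.} We first show that for some constant $K$,
\begin{equation}\label{eq:sector}
|\langle(I-P)u,\varphi\rangle|\le K\sqrt{\cE(u)\cE(\varphi)} \; .
\end{equation}
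For reversible $P$, this is the Cauchy--Schwarz inequality. Otherwise $P=P_k\cdots P_1$ with $0\le P_j\le I$. Let $|u|_j=\langle(I-P_j)u,u\rangle^{1/2}$, a seminorm bounded by $\|u\|$. Put $u_0=u$, $u_j=P_ju_{j-1}$ and $e(u)=\sum_j|u_{j-1}|_j$. Then
\[
\|u_{j-1}-u_j\|^2\le|u_{j-1}|_j^2\le\|u_{j-1}\|^2-\|u_j\|^2 \; ,
\]
and therefore
\begin{equation}\label{eq:scan}
\|u-Pu\|^2\le e(u)^2\le k\left(\|u\|^2-\|Pu\|^2\right)\le2k\,\cE(u) \; .
\end{equation}
Also $|\varphi|_j\le|\varphi_{j-1}|_j+\|\varphi-\varphi_{j-1}\|\le e(\varphi)$. Since $(I-P)u=\sum_j(I-P_j)u_{j-1}$, the left side of \eqref{eq:sector} is at most $e(u)e(\varphi)$. Thus \eqref{eq:sector} holds with $K=2k$.

\emph{(i) implies (ii).} For small $t>0$, let $\lambda=At^2$ and
\[
u_t(x)=\sum_{n\ge0}\lambda(1-\lambda)^nE_x\,e^{\ii tS_n(\psi)} \; .
\]
If $G$ is an independent geometric time with these weights, then (i) shows that $\sqrt\lambda\,S_G(\psi)$ is bounded in probability uniformly in $\lambda$. So we can fix $A$ large enough that $|\pi(u_t)-1|\le1/2$ for all small $t$.

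We have $|u_t|\le1$ and $u_t=\lambda+(1-\lambda)e^{\ii t\psi}Pu_t$. Since $\psi$ is bounded, it follows that
\begin{equation}\label{eq:res}
(I-P)u_t=\ii t\psi u_t+O(t^2) \quad\text{uniformly on } \sX \; .
\end{equation}
Multiply by $\bar u_t$, integrate and take real parts to get $\cE(\operatorname{Re}u_t)+\cE(\operatorname{Im}u_t)=O(t^2)$. Then \eqref{eq:sector} and \eqref{eq:res} give, for real $\varphi\in L^2(\pi)$,
\[
|\pi(\psi u_t\varphi)|\le C\sqrt{\cE(\varphi)}+Ct\|\varphi\| \; .
\]
Along some sequence $t\to0$, $u_t$ converges weakly in $L^2(\pi)$. By \eqref{eq:res} the limit is $P$-invariant, so it is a constant, of modulus at least $1/2$. Thus $\|\psi\|_-\le2C$.

\emph{(ii) implies (iii).} Let $\bar P=(P+P^*)/2$. The space $H=\{\psi\in L^2(\pi):\|\psi\|_-<\infty\}$ is the range of $(I-\bar P)^{1/2}$. It is a Hilbert space under $\|\cdot\|_-$ and embeds continuously in $L^2(\pi)$. For $\psi\in H$ and $Q=P$ or $\bar P$, the function $v_\lambda=(\lambda+I-Q)^{-1}\psi$ satisfies
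\[
\lambda\|v_\lambda\|^2+\cE(v_\lambda)=\langle\psi,v_\lambda\rangle\le\|\psi\|_-\sqrt{\cE(v_\lambda)} \; .
\]
Hence
\begin{equation}\label{eq:approx}
\cE(v_\lambda)\le\|\psi\|_-^2 \quad\text{and}\quad (I-Q)v_\lambda\to\psi \text{ in } L^2(\pi) \text{ as } \lambda\downarrow0 \; .
\end{equation}

For any $v\in L^2(\pi)$, with $v^*=(I-P^*)v$,
\begin{align*}
2S_n((I-\bar P)v)={}&\sum_{i<n}\{v(X_{i+1})-Pv(X_i)\}+\sum_{i<n}\{v(X_i)-P^*v(X_{i+1})\}\\
&+v^*(X_0)-v^*(X_n) \; .
\end{align*}
The two sums consist of forward and backward martingale differences, respectively. By \eqref{eq:energy}, each difference and each $v^*(X_i)$ has second moment at most $2\cE(v)$. Doob's inequality and \eqref{eq:approx} with $Q=\bar P$ give, with an absolute constant $C$,
\begin{equation}\label{eq:max}
E\max_{n\le N}S_n(\psi)^2\le CN\|\psi\|_-^2 \quad\text{for all } \psi\in H \; .
\end{equation}

Now take $Q=P$. By \eqref{eq:sector} and \eqref{eq:approx}, the functions $(I-P)v_\lambda$ are bounded in $H$ and converge to $\psi$ in $L^2(\pi)$, so they converge weakly in $H$. By Mazur's lemma, $\psi$ is a limit in $H$ of functions $\psi'=(I-P)v$ with $v\in L^2(\pi)$. For such a function, $S_n(\psi')$ equals $v(X_0)-v(X_n)$ plus a martingale with stationary ergodic increments of variance $\|v\|^2-\|Pv\|^2$. Both limits in (iii) hold for $\psi'$ with this variance, by the FCLT for such martingales \citep[Theorem~23.1]{bill:1968}. By \eqref{eq:max}, the variances converge to some $\sigma^2$ and both limits pass to $\psi$.

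It remains to show $\sigma>0$. For a composition of $k$ kernels, \eqref{eq:scan} gives $\sigma^2\ge\|\psi\|^2/k$. For reversible $P$, the spectral measure $\mu$ of $\psi$ is carried by $(-1,1)$, because $P^n\psi\to0$. Fatou's lemma gives $\sigma^2\ge\int(1+y)(1-y)^{-1}\mu(dy)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fclt}]
Take $\psi=\ind\{g\le\xi\}-q$.

(a) Each of the four statements implies that $S_n/\sqrt n$ is bounded in probability, by Chebyshev's inequality or by the first step in the proof of Theorem~\ref{thm:clt}(a). Lemma~\ref{lem:sector} then gives convergence of the variances and the FCLT for $S_n$. Theorem~\ref{thm:rep} converts the latter into \eqref{eq:fclt}, and so all four statements hold.

(b) By \eqref{eq:ind} and Lemma~\ref{lem:sector}, $S_n$ satisfies the FCLT with $\sigma>0$. Theorem~\ref{thm:clt}(b) gives \eqref{eq:local}. Lemma~\ref{lem:local}(c) and (d) then give \eqref{eq:fclt}.

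(c) For a bounded, centered stationary sequence with summable strong mixing coefficients, $\Var(S_n)/n$ converges and the FCLT holds with the limiting variance \citep{douk:1994}. Now apply Lemma~\ref{lem:local}(b), (c) and (d).
\end{proof}

\section{Proof of Theorem~\ref{thm:stop}} \label{app:stop}

The next lemma turns statements in distribution into almost sure lower bounds. Again no rate is needed.

\begin{lemma}\label{lem:boost}
Let $X$ be Harris ergodic. Let $b=b(n)\to\infty$ be integers such that $a=\lfloor n/b\rfloor$ satisfies $a/\log n\to\infty$. Let $u_n:\sX\to[-1,1]$ be measurable and let $\omega:\R\to[0,M]$ be Lipschitz. Take $\mathcal I=\R$, or $\mathcal I=[0,\infty)$ if every $u_n\ge0$. For $\eta\in(0,1)$, put
\[
c_\eta=\liminf_{n\to\infty}\ \inf_{y\in\mathcal I}\ \inf_{(1-\eta)b\le\ell\le b}E_\pi\,\omega\Big(y+b^{-1/2}\sum_{i<\ell}u_n(X_i)\Big) \; .
\]
Let $V_j=\omega\big(b^{-1/2}\sum_{(j-1)b\le i<jb}u_n(X_i)\big)$. Then $\liminf_na^{-1}\sum_{j\le a}V_j\ge c_\eta$ w.p.1.
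\end{lemma}

\begin{proof}
Fix $\zeta>0$ and choose $m$ so that $G=\{d_m\le\zeta\}$ has $\pi(G)>0$. Call a batch good if the chain visits $G$ during its first $\lfloor\eta b/2\rfloor$ steps.

We first show that w.p.1 the fraction of bad batches tends to zero. For fixed $K$, let $H_i$ indicate that none of $X_i,\ldots,X_{i+K-1}$ lies in $G$. Each bad batch contains at least $\lfloor\eta b/2\rfloor-K$ indices with $H_i=1$. By the ergodic theorem, the upper limit of the fraction is at most $2E_\pi H_0/\eta$. This tends to zero as $K\to\infty$.

Let $\tau_j$ be the time of the first visit to $G$ in batch $j$ if the batch is good, and the last time in the batch otherwise. This is a stopping time for the natural filtration $\{\cF_i\}$. In a good batch, delete the $m$ terms starting at $\tau_j$, which changes $V_j$ by $O(m/\sqrt b)$. The earlier terms contribute an $\cF_{\tau_j}$-measurable value in $\mathcal I$. For large $n$ there are at least $(1-\eta)b$ later terms, and their conditional law is within $\zeta$ of the stationary law. So on good batches,
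\[
E[V_j\mid\cF_{\tau_j}]\ge c_\eta-M\zeta-o(1) \; ,
\]
where the $o(1)$ is deterministic and uniform in $j$.

For each $n$, the variables $\ind\{j\text{ is good}\}(V_j-E[V_j\mid\cF_{\tau_j}])$ are martingale differences bounded by $M$. By the Azuma--Hoeffding inequality, their average is below $-\zeta$ with probability at most $\exp(-a\zeta^2/(2M^2))$, which is summable in $n$. The Borel--Cantelli lemma gives the result with $c_\eta-(M+1)\zeta$ in place of $c_\eta$. Let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stop}]
In each of the three cases, Theorem~\ref{thm:fclt} and its proof give \eqref{eq:ind}, \eqref{eq:fclt} and $\Var_\pi(S_n)/n\to\sigma^2>0$. Theorem~\ref{thm:clt}(b) then gives \eqref{eq:local}. Write $a=a_n$ and $b=b_n$, and put
\[
Z_j=\sqrt b\,\{U_j(\xi)-q\} \quad\text{and}\quad R_j=\sqrt b\,\{U_j(\hat\xi_n)-U_j(\xi)\} \; ,
\]
with averages $\bar Z$ and $\bar R$. Then $\hat\sigma_n^2$ is the sample variance of the $Z_j+R_j$.

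\emph{Step 1: $\hat\sigma_n\to\sigma$ in probability.} Under stationarity, $Z_1\dto\text{N}(0,\sigma^2)$ and $EZ_1^2\to\sigma^2$, so $Z_1^2$ is uniformly integrable. For fixed $M$, the average of the $\min(Z_j^2,M)$ has variance at most $M^2(3/a+\beta_b)\to0$. Hence $a^{-1}\sum_jZ_j^2\to\sigma^2$ in probability. Also $\bar Z=O_p(a^{-1/2})$.

Let $N_j$ count the observations in batch $j$ that lie in $(\xi-K/\sqrt n,\xi+K/\sqrt n]$. By Lemma~\ref{lem:local}(c) and (d), the local law at the scale $n^{-1/2}$ holds uniformly in $t\in[0,1]$. So $\sum_jN_j=O_p(\sqrt n)$ and $\max_jN_j=o_p(\sqrt n)$. On the event $|\hat\xi_n-\xi|<K/\sqrt n$,
\[
\frac1a\sum_jR_j^2\le\frac1{ab}\Big(\max_jN_j\Big)\sum_jN_j=o_p(1) \; .
\]
This event has probability close to one for large $K$, which completes the step.

\emph{Step 2: $\liminf_n\hat\sigma_n\ge\sigma$ w.p.1.} Chebyshev's inequality gives $\Pr_\pi(|S_n|>n^{0.68})=O(n^{-0.36})$, which is summable along $n=k^3$. The increments of $S_n$ are bounded and consecutive cubes differ by $O(n^{2/3})$. Hence $S_n=O(n^{0.68})$ w.p.1, and so $\bar Z\to0$ w.p.1.

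Let $b'=\lfloor n^{0.6}\rfloor$ and $y_n=1/\sqrt{b'}$, and let $J_n$ count the $i<n$ with $\xi<Y_i\le\xi+y_n$. We claim that for some $c'>0$, w.p.1
\begin{equation}\label{eq:count}
c'n^{0.7}\le J_n\le n^{0.72} \quad\text{for all large } n \; .
\end{equation}
For the lower bound, apply Lemma~\ref{lem:boost} with batch length $b'$, $u_n=\ind\{\xi<g\le\xi+y_n\}$, $\omega(s)=\min(s^+,1)$ and $\mathcal I=[0,\infty)$. The local law gives $c_{1/2}\ge\min(f/2,1)$, and $J_n\ge\sqrt{b'}\sum_jV_j$.

For the upper bound, let $2^k\le n<2^{k+1}$. Then $J_n$ is at most the number of $i<2^{k+1}$ with $|Y_i-\xi|\le2^{1-0.3k}$. This number has stationary mean $O(2^{0.7k})$, so it exceeds $2^{0.72k}$ with probability $O(2^{-0.02k})$. The Borel--Cantelli lemma proves \eqref{eq:count}.

For large $n$ we now have $S_n+J_n>0$, so $\hat\xi_n\le\xi+y_n$ by \eqref{eq:switch}. If $\hat\xi_n>\xi$, then $n|F_n(\hat\xi_n)-F_n(\xi)|\le J_n$. If $\hat\xi_n\le\xi$, then $q<F_n(\hat\xi_n)\le F_n(\xi)$, so the same quantity is at most $|S_n|$. In either case, w.p.1
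\[
\frac1a\sum_j|R_j|\le\frac{n|F_n(\hat\xi_n)-F_n(\xi)|}{a\sqrt b}=O(n^{-0.03}) \; .
\]

Let $\omega(s)=\min(s^2,M)$. Since $\omega$ is Lipschitz, w.p.1
\[
\hat\sigma_n^2\ge\frac1a\sum_j\omega(Z_j+R_j-\bar Z-\bar R)\ge\frac1a\sum_j\omega(Z_j)-o(1) \; .
\]
Apply Lemma~\ref{lem:boost} with $u_n=\ind\{g\le\xi\}-q$ and $\mathcal I=\R$. Convergence in \eqref{eq:ind} is uniform over the bounded Lipschitz test functions $\omega(y+\cdot)$. For a centered Normal variable, the mean of $\omega(y+\cdot)$ is smallest at $y=0$, because $\omega$ increases with $|s|$. Hence $c_\eta\ge E\,\omega(\sqrt{1-\eta}\,W)$, where $W\sim\text{N}(0,\sigma^2)$. Letting $\eta\to0$ and $M\to\infty$ completes the step.

\emph{Step 3: if $\tau_N$ are random integers with $\tau_N/N\to1$ in probability, then $\hat f_{\tau_N}\to f$ in probability.} Write $\tau=\tau_N$ and $h=cN^{-r}$. Let $\mu_N$ put mass $1/(\tau h)$ at each point $(Y_i-\xi)/h$ with $i<\tau$. Then
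\[
\hat f_\tau=\int\frac1v\,\Phi'\Big(\frac{x-s}v\Big)\mu_N(dx) \; ,
\quad\text{where } s=\frac{\hat\xi_\tau-\xi}h \text{ and } v=\frac{w_\tau}h \; .
\]
Here $v\to1$ in probability, and $s\to0$ in probability by \eqref{eq:fclt}. By Lemma~\ref{lem:local}(c) and (d), $\mu_N((x,x'])\to f\cdot(x'-x)$ in probability for all $x<x'$. So for fixed $K$, the integral over $(-K,K]$ converges in probability to $f\cdot\{\Phi(K)-\Phi(-K)\}$.

On the event that $|s|\le1$, $1/2\le v\le2$ and $N/2\le\tau\le2N$, and for integer $K\ge1$, the rest of the integral is at most
\[
\frac4{Nh}\sum_{k\ge K}\Phi'\Big(\frac{k-1}2\Big)\sum_{i<2N}\ind\{|Y_i-\xi|\le(k+1)h\} \; .
\]
This has stationary mean at most $8C\sum_{k\ge K}(k+1)\Phi'((k-1)/2)$, which tends to zero as $K\to\infty$. The step follows.

\emph{Step 4: conclusion.} Let $N_\epsilon=4z^2\sigma^2/\{\epsilon^2q(1-q)\}$ and $T=T(\epsilon)$. Multiplying by $\sqrt n\hat f_n$, the stopping criterion becomes
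\begin{equation}\label{eq:crit}
2z\hat\sigma_n+\sqrt n\,p(n)\hat f_n\le2z\sigma\sqrt{n/N_\epsilon} \; .
\end{equation}
By Steps 1 and 3, the left side tends to $2z\sigma$ in probability as $n\to\infty$. For fixed $\epsilon$ the right side diverges, so $T<\infty$ w.p.1. Evaluating \eqref{eq:crit} at $n=\lceil(1+\eta)N_\epsilon\rceil$ shows that $\Pr(T\le\lceil(1+\eta)N_\epsilon\rceil)\to1$ for every $\eta>0$.

Since $p(n)\hat f_n>0$ for each $n$, we have $T\to\infty$ w.p.1 as $\epsilon\to0$. At $n=T$, \eqref{eq:crit} gives $\hat\sigma_T^2/\sigma^2\le T/N_\epsilon$. By Step 2, the lower limit of the left side is at least one w.p.1. Therefore $T/N_\epsilon\to1$ and $\hat\sigma_T\to\sigma$ in probability, and Step 3 gives $\hat\gamma_T\to\sigma/f$ in probability.

Finally, the limit in \eqref{eq:fclt} has continuous paths, so a random change of time gives $\sqrt T(\hat\xi_T-\xi)\dto\text{N}(0,\sigma^2/f^2)$. Hence
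\[
\Pr(\xi\in C[T])=\Pr\left(\sqrt T\,|\hat\xi_T-\xi|\le z\hat\gamma_T\right)\to1-\delta \; . \qedhere
\]
\end{proof}

\end{appendix}

\setstretch{1}
\end{document}
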